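# Neural Network Approximation: Floor–Exponential–Floor Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yang and Zhang showed that a floor layer, an exponential neuron and a second floor layer approximate Hölder functions on $[0,1]^d$ at an exponential rate. We prove converse results for networks with arbitrary depth, wiring and real weights. First, suppose that in a floor-exponential-step network no exponential neuron has both a hidden ancestor and a floor descendant. Then its worst-case error with $N$ neurons is at least $2^{-11}d^{-\alpha}(N+d)^{-C\alpha/d}$, even in $L^1$, where $\alpha$ is the Hölder order and $C$ is absolute. In particular, three hidden layers are necessary to avoid the curse of dimensionality. Second, combine the floor with any of the usual non-periodic activations. Then arbitrary accuracy at fixed size requires a path through a floor, a neuron that is not piecewise linear, and another floor, in this order. This determines exactly which orderings of floor, exponential, step and ReLU layers are universal at fixed size. The excluded networks include ones that fit arbitrary data on every finite set, so their VC-dimension gives no information. The proofs average out their fast oscillations and count what remains.

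## 1 Introduction

The subject of this paper is the origin of super approximation power: which arrangements of simple neurons produce it, and which cannot.

For ReLU networks, the exponent in the approximation rate of a Hölder class is of order $1/d$. Shen et al. (2021a) removed this dependence by adding the floor function and letting the depth grow. Shen et al. (2021b) then obtained an exponential rate with three hidden layers, using Floor-Exponential-Step (FLES) networks. Later work reached arbitrary accuracy with a fixed number of neurons (Yarotsky, 2021; Zhang et al., 2022; Fan et al., 2026; Li et al., 2026; Cheng et al., 2026). The elementary constructions share one plan: quantize the input, apply a nonlinear map to the index, and decode with a periodic function.

Is this plan necessary? Known lower bounds for multilayer networks mostly exclude periodic behavior, restrict the weights, or treat special formulas. They do not decide whether two hidden layers of floors and exponentials suffice, or whether a deep network could use these neurons in another order.

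We allow a network to be any finite directed acyclic graph. Each hidden neuron applies its activation to an affine combination of the inputs and of its parents. The output is an affine combination of the inputs and all neurons. The *size* is the number of hidden neurons, and the *depth* is the largest number of them on a path. We use the letters
$$\mathsf F:\lfloor u\rfloor,\qquad \mathsf E:2^u,\qquad \mathsf S:\mathbf 1_{u\ge0},\qquad \mathsf R:\max\{u,0\}.$$
A composition of activations counts as several neurons. A network *contains* $XYZ$ if some path meets hidden neurons of types $X,Y,Z$ in this order, not necessarily consecutively. The symbol $*$ stands for any type. The third activation of Shen et al. (2021b) equals $\lfloor2u\rfloor-2\lfloor u\rfloor$, so their network contains $\mathsf{FEF}$.

Let $\mathcal H^\alpha$, $0<\alpha\le1$, be the class of functions on $[0,1]^d$ with $|f(x)-f(y)|\le\|x-y\|_2^\alpha$.

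**Theorem 1.1.** *There is an absolute constant $C$ with the following property. For any $d,N\ge1$, $r\ge0$ and $\alpha\in(0,1]$, there exists $f\in\mathcal H^\alpha$ such that*
$$\|f-\phi\|_{L^1([0,1]^d)}\ \ge\ 2^{-11}d^{-\alpha}(N+d)^{-C(r+1)\alpha/d}$$
*for every $\{\mathsf F,\mathsf E,\mathsf S,\mathsf R\}$-network $\phi$ of size at most $N$ that does not contain $*\mathsf{EF}$ and has at most $r$ ReLU neurons on each path.*

For FLES networks $r=0$, so the bound does not depend on the depth. Reaching the accuracy $2^{-12}d^{-\alpha}$ then takes exponentially many neurons in $d$.

The second theorem is not tied to the exponential. We call a family of activations *tame* if its members are definable in one o-minimal expansion of the real field. One such family contains the step function, ReLU, the exponential, sigmoid, tanh, softplus, softsign, GELU and arcsin (Speissegger, 1999). A tame activation is *curved* if it is not piecewise linear with finitely many pieces.

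**Theorem 1.2.** *Let $\mathcal A$ be a finite tame family. For any $d,N\ge1$, there exist a Lipschitz function $f$ and $c>0$ such that*
$$\|f-\phi\|_{L^1([0,1]^d)}\ge c$$
*for every network $\phi$ of size at most $N$, with activations in $\mathcal A\cup\{\lfloor\cdot\rfloor\}$, in which no path meets a floor, a curved neuron and a floor in this order.*

Conversely, such a path gives arbitrary accuracy with $d+2$ neurons whenever the curved activation is analytic and non-polynomial on some interval (Yarotsky, 2021, Theorem 3 and its proof).

The two theorems lead to a classification. Let $w$ be a word of length $L$ in the four letters. A network has *type* $w$ if its neurons form $L$ possibly empty layers, where layer $i$ has activation $w_i$ and may read all earlier layers. A word contains $XYZ$ if it has $XYZ$ as a subsequence. For $1\le p\le\infty$, put
$$\mathcal E(w,N)=\sup_{f\in\mathcal H^\alpha}\ \inf\big\{\|f-\phi\|_{L^p}:\ \phi\text{ has type }w\text{ and size at most }N\big\}.$$

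**Corollary 1.3.**

1. *$\mathcal E(w,N)=0$ for some $N$ if and only if $w$ contains $\mathsf{FEF}$. In that case $N=d+3$ suffices.*
2. *If $w$ contains $\mathsf{SEF}$ or $\mathsf{REF}$, but neither $\mathsf{FEF}$ nor $\mathsf{EEF}$, then, with an absolute constant $C'$,*
$$2^{-11}(N+1)^{-C'L}\le\mathcal E(w,N)\le14\,d^2N^{-\alpha/2}.$$
*The lower bound holds for the class of all networks of size at most $N$ and depth at most $L$ that contain neither $\mathsf{FEF}$ nor $\mathsf{EEF}$.*
3. *If $w$ does not contain $*\mathsf{EF}$ and has $r$ letters $\mathsf R$, then $\mathcal E(w,N)\ge2^{-11}d^{-\alpha}(N+d)^{-C(r+1)\alpha/d}$.*

Hence every architecture with at most one exponential layer falls into exactly one of three regimes: arbitrary accuracy at fixed size, a polynomial rate free of the curse of dimensionality, or the curse. The order of the layers alone decides which.

Section 2 interprets the results and compares them with earlier work. Section 3 proves Theorem 1.1 and derives Corollary 1.3. Section 4 proves Theorem 1.2, and Section 5 concludes.

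## 2 Discussion

### 2.1 Scope of the results

A path in a network with two hidden layers has at most two neurons. Both theorems therefore apply to all such networks, even when activations are mixed within a layer.

The theorems also cover activations assembled from these pieces. The EUAF of Zhang et al. (2022), the dyadic-triangular activation of Li et al. (2026) and the floor-exponential activation of Cheng et al. (2026) all have the form
$$\sigma_-(\min\{u,0\})+\sigma_+(\max\{u,0\}).$$
Here $\sigma_-$ is tame, and $\sigma_+$ is the floor or the triangular wave $|u-2\lfloor(u+1)/2\rfloor|$. After such a neuron is expanded, a path through it meets at most one neuron that is a floor or is curved. So none of these activations is universal at fixed size with two hidden layers. In particular, the three-layer elementary network of Cheng et al. (2026) has optimal depth.

Similarly, $\sin2\pi u$ is a tame function of $u-\lfloor u\rfloor$. A fixed-size network of tame and sine neurons is thus not universal if each path meets at most one sine.

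### 2.2 Approximation error and VC-dimension

Shen et al. (2021b) stress that a large VC-dimension is necessary for a good rate but does not guarantee one. The gap is extreme for the type $\mathsf{EF}$. Given distinct points $x_1,\dots,x_m$, the numbers $2^{v\cdot x_j}$ are rationally independent for almost every $v$. By Kronecker's theorem, the fractional parts of $a2^{v\cdot x_j}$ then approximate any values in $[0,1]$ as $a$ varies (cf. Yarotsky, 2021, 2023).

No argument based on a fixed finite sample can therefore prove Theorem 1.1. The fitted values, however, occur at isolated points of a rapidly oscillating function. We show that its local averages carry only polynomially many bits.

### 2.3 What remains open

We have not optimized $C$. For words containing $\mathsf{EEF}$ but not $\mathsf{FEF}$, we rule out universality at fixed size but do not determine the rate. Two exponential layers can approximate sums of powers of sparse polynomials, and our method would need estimates of the kind in the real $\tau$-conjecture (Koiran, 2011). We also claim no converse to Theorem 1.2 for piecewise polynomial activations.

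### 2.4 Kolmogorov superpositions

Kolmogorov's superposition theorem suggests that two hidden layers should suffice. They do if the activation stores a dense list of functions or tables. Table 1 shows that simple activations cost exactly one more layer.

| Reference | Hidden layers | Activations | Outcome |
|---|---|---|---|
| Maiorov and Pinkus (1999); Cheng et al. (2026) | 2 | specially constructed | universal at fixed size |
| Shen et al. (2021b) | 3 | FLES | exponential rate |
| Yarotsky (2021); Cheng et al. (2026) | 3 | floor, exponential | universal at fixed size |
| Theorem 1.1 | 2, or any number without $*\mathsf{EF}$ | FLES | curse of dimensionality |
| Theorem 1.2 | 2, or any number without floor–curved–floor | floor, tame | not universal at fixed size |

*Table 1. Depth and activations in super approximation.*

### 2.5 Related work

The closest negative results are Yarotsky's. He proved that piecewise Pfaffian activations are not universal at fixed size (2021); the floor is outside that class. He also found sine formulas that fit all finite data without being universal (2023). The lower bounds of Li et al. (2026) depend on the magnitude or precision of the weights. Those of Cheng et al. (2026) concern bit counts, one hidden layer, or at most $d$ neurons.

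Several of our tools are adapted from other areas. Writing nested floors as a function on a torus is the linear case of an idea of Bergelson and Leibman (2007). The split into slow and equidistributed parts resembles the abelian case of the factorization theorem of Green and Tao (2012). Lemma 3.3 is an estimate of Vitushkin's type (see Yomdin and Comte, 2004), and Lemma 3.6 is in the spirit of Turán's method. Passing from sign patterns to $L^1$ bounds is standard (see Achour et al., 2022). The main point here is to make the averaging uniform in all weights, at a cost polynomial in the size.

## 3 Theoretical Analysis

After fixing notation, we deduce Theorem 1.1 and Corollary 1.3 from an auxiliary result, Theorem 3.1. That result is proved in Section 3.3.

### 3.1 Notations and quoted results

- $\{u\}=u-\lfloor u\rfloor$ acts coordinatewise, $e(u)=\exp(2\pi\sqrt{-1}\,u)$, and $\mathbb T^K=\mathbb R^K/\mathbb Z^K$.
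- A *$J$-coloring* is a function $\chi:[0,1]^d\to\{0,1\}$ that is constant on each of the $J^d$ grid cubes of side $1/J$. Their boundaries are ignored.
- A $\{0,1\}$-valued function is *$Z$-simple* on a set if its two level sets there have at most $Z$ connected components in total.
- A *parallelepiped* is an affine image of a closed cube of any dimension.
- A *program of length $t$* has at most $t$ real inputs and parameters. It outputs $0$ or $1$ after at most $t$ operations, each of which is $+$, $-$, $\times$, $\exp$ or a branch on a comparison. Constants count as parameters.

By binary search, a program finds the floor of a number in $[-2^s,2^s]$ in $O(s)$ steps. We use two known facts.

**Fact A** (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14). The functions computed by a program of length $t$, as its parameters vary, have VC-dimension $O(t^4)$.

**Fact B** (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, Section 3). The common zero set in $\mathbb R^n$ of polynomials of degree at most $3$ in $u_1,\dots,u_n,e^{u_1},\dots,e^{u_n}$ has $2^{O(n^2)}$ connected components.

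Fact B implies that a program of length $t$ with fixed parameters is $2^{O(t^2)}$-simple on the unit cube. Indeed, there are at most $2^t$ computation paths. For each path, introduce a variable for every intermediate result, and write $u\ge0$ as $u=v^2$ and $u>0$ as $uv^2=1$. The inputs following that path then form a projection of a zero set as in Fact B, with $n=O(t)$.

### 3.2 Proof of Theorem 1.1 and Corollary 1.3

An *exponential map of order $n$* is a map $\psi:\mathbb R^d\to\mathbb R^K$ whose coordinates lie in one space of the form
$$\mathcal G=\operatorname{span}\{1,x_1,\dots,x_d,e^{v_1\cdot x},\dots,e^{v_n\cdot x}\},\qquad v_i\in\mathbb R^d.$$

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $b_\theta(x,y)$, with $x\in\mathbb R^d$ and $y\in\mathbb R^K$, be a program of length $t\ge2$. Then there is a $J$-coloring $\chi$ with $J\le2t^{C_0/d}$ such that*
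$$b_\theta\big(x,\{\psi(x)\}\big)\ne\chi(x)$$
*on a set of measure greater than $1/8$, for every $\theta$ and every exponential map $\psi$ of order at most $t$.*

To apply it, we reduce any number of nested floors to one layer of fractional parts.

**Proposition 3.2.** *Consider a network of size at most $N$ made of floor, step, ReLU and curved neurons, with at most $r$ ReLU neurons on each path. Let $h(x)$ list $1,x_1,\dots,x_d$ and the outputs of the curved neurons that have a floor descendant. Put $K=2(N+1)^{r+1}$.*

*There are linear combinations $\psi_1,\dots,\psi_K$ of the entries of $h$ such that the outputs of all floor neurons can be computed from $h(x)$ and $\{\psi(x)\}$ with $(K+d)^{O(1)}$ arithmetic operations and comparisons. The computation depends on the weights only through $(K+d)^{O(1)}$ real parameters.*

*Proof.* We process, in topological order, the floor neurons and their step and ReLU ancestors. Along the way we introduce integer-valued functions $m_1(x),m_2(x),\dots$. Each $m_i$ receives a phase $\psi_i\in\operatorname{span}h$, and we compute the residual $\rho_i=m_i-\psi_i$. This also gives $m_i$.

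A *form* is a linear combination, with constant coefficients, of the entries of $h$ and the $m_i$ introduced so far. For a set $S$ of processed ReLU neurons, let $\epsilon_S(x)$ be $1$ if all their inputs are nonnegative, and $0$ otherwise. We maintain the property that the output of each processed neuron is
$$\sum_S\epsilon_S\,y_S,\tag{1}$$
where the $y_S$ are forms and $|S|$ is at most the largest number of ReLU neurons on a path ending at that neuron. There are at most $(N+1)^r$ such sets. The input of the next neuron also has the shape (1), and there are three cases.

*ReLU.* Add the neuron to every $S$.

*Step.* Introduce its output as a new $m_i$ with phase $0$.

*Floor.* Use the identity
$$\Big\lfloor\sum_S\epsilon_Sy_S\Big\rfloor=\sum_S\epsilon_S\lfloor y_S\rfloor+\Big\lfloor\sum_S\epsilon_S\{y_S\}\Big\rfloor .$$
The last term is an integer in $[0,K]$, and we introduce it with phase $0$ after the following variables. For each $y_S=g+\sum_ia_im_i$, with $g\in\operatorname{span}h$, introduce
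$$m_{\rm new}=\Big\lfloor g+\sum_i\{a_i\}m_i\Big\rfloor,\qquad \psi_{\rm new}=g+\sum_i\{a_i\}\psi_i .$$
Then $\lfloor y_S\rfloor=m_{\rm new}+\sum_i\lfloor a_i\rfloor m_i$ is a form, so (1) persists. Moreover,
$$\rho_{\rm new}=\Big\lfloor\{\psi_{\rm new}\}+\sum_i\{a_i\}\rho_i\Big\rfloor-\{\psi_{\rm new}\}.\tag{2}$$

At most $K$ variables are introduced, and unused phases are set to $0$. Equation (2) gives $|\rho_{\rm new}|\le1+\sum_i|\rho_i|$, so $|\rho_i|\le K2^{i-1}$ by induction. Every floor that must be evaluated thus has an argument of modulus at most $K2^K$, and binary search applies. The coefficients, including $\lfloor a_i\rfloor$ and $\{a_i\}$, are the parameters. ∎

*Proof of Theorem 1.1.* Since $\phi$ does not contain $*\mathsf{EF}$, every exponential neuron listed in $h$ has an input that is affine in $x$. So $\psi$ is an exponential map of order at most $N$. Once the floor outputs are known, the other neurons can be evaluated directly. Hence
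$$\mathbf 1_{\phi(x)\ge0}=b_\theta\big(x,\{\psi(x)\}\big)\tag{3}$$
for a program of length $t\le(N+d)^{O(r+1)}$. We run each binary search for a fixed number of steps, so $b_\theta(x,y)$ is defined for all $y$. One program serves all admissible graphs, since it may first select the graph by branching on $O(N^2)$ parameters.

Take $J$ and $\chi$ from Theorem 3.1. Let $\Delta(x)$ be the distance from $x$ to the boundary of its grid cube, and define
$$f(x)=\big(\chi(x)-\tfrac12\big)\Delta(x)^\alpha.\tag{4}$$
If $x,y$ lie in one cube, then $|\Delta(x)-\Delta(y)|\le\|x-y\|_2$. Otherwise $\Delta(x),\Delta(y)\le\|x-y\|_2$. In both cases the Hölder condition follows, so $f\in\mathcal H^\alpha$.

The set where $\Delta<1/(32dJ)$ has measure at most $1/16$. Wherever (3) differs from $\chi$, we have $|f-\phi|\ge|f|$. Therefore
$$\|f-\phi\|_{L^1}\ge\tfrac1{32}(32dJ)^{-\alpha}\ge2^{-11}d^{-\alpha}t^{-C_0\alpha/d}.\qquad∎$$

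*Proof of Corollary 1.3.* Part 3 is Theorem 1.1. The "only if" in part 1 follows from Theorem 1.2 after scaling the target. The remaining claims take two steps.

**Step 1: The lower bound in part 2.** Let $f_0$ be the function (4) for $d=1$ and $r=L$. Put $m=(N+1)^L$ and $f(x)=m^{-\alpha}f_0(\{mx_1\})$. As a function of $x_1$ this again has the form (4), so $f\in\mathcal H^\alpha$. By Fubini's theorem it suffices to treat $d=1$.

An exponential neuron with a floor descendant has only step and ReLU ancestors. Each layer of these splits an interval of linearity into at most $N+1$ intervals, so together they have fewer than $m$ breakpoints. Some interval $(j/m,(j+1)/m)$ contains none. On it, these exponential neurons have affine inputs, so $\phi$ agrees with a network that does not contain $*\mathsf{EF}$. Rescaling and applying Theorem 1.1 gives
$$\|f-\phi\|_{L^1}\ge m^{-1-\alpha}\,2^{-11}(N+1)^{-C(L+1)\alpha}.$$

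**Step 2: The upper bounds.** We use the digit extraction of Shen et al. (2021b), in the form given by Cheng et al. (2026). Put $A=d^{\alpha/2}$, so that $|f-f(0)|\le A$. Fix integers $J\ge1$ and $G\ge2$, and set
$$k(\beta)=\sum_{i=1}^d(J+1)^{i-1}\beta_i,\qquad \Phi(\beta)=f(0)-A+\frac{2A}G\Big(\lfloor aG^{-k(\beta)}\rfloor-G\lfloor aG^{-k(\beta)-1}\rfloor\Big).$$
This uses one exponential and two floors. For every real vector $\beta$ we have $|\Phi(\beta)-f(0)|\le A$. For $\beta\in\{0,\dots,J\}^d$, the bracket is digit number $k(\beta)$ of the integer $a$ in base $G$. Choose these digits so that $|\Phi(\beta)-f(\beta/J)|\le2A/G$.

With $\beta_i=\lfloor Jx_i\rfloor$, the uniform error is at most $(\sqrt d/J)^\alpha+2A/G$. Since $J$ and $G$ are arbitrary, part 1 follows. The same $\beta$ can be computed by $dJ$ step neurons.

For a ReLU first layer we average over shifted grids, as in Kolmogorov's construction. Let $\lambda(u)=\max\{u,0\}-\max\{u-1,0\}$ and
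$$\beta_i^{(q)}=\sum_{j=0}^{J-1}\lambda(J^2x_i-Jj-q),\qquad q=0,\dots,J-1.$$
For all but at most $d$ values of $q$, the vector $\beta^{(q)}$ is integral and $\|\beta^{(q)}-Jx\|_\infty\le1$. The mean of the $\Phi(\beta^{(q)})$ thus has error at most $(\sqrt d/J)^\alpha+2A/G+2Ad/J$.

The step and ReLU networks both have size at most $5dJ^2$. Letting $G\to\infty$ bounds their best error by $3d^{3/2}J^{-\alpha}$. The choice $J=\lfloor\sqrt{N/(5d)}\rfloor$ gives the claim for $N\ge5d$. For smaller $N$, the constant $f(0)$ suffices. ∎

### 3.3 Proof of Theorem 3.1

The argument has four key steps.

1. At each point, split the integer combinations of the phases into slow and fast ones, with a large gap between their speeds.
2. Replace the fast phases by uniform random variables. This barely changes local averages.
3. Show that the slow phases have moderate size after one constant vector is subtracted.
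4. Count the randomized functions. Only floors of moderate numbers remain, so a VC bound applies.

We begin with a bound on the size of a boundary.

**Lemma 3.3.** *Let $c:[0,1]^n\to\{0,1\}$ be $Z$-simple on every parallelepiped, and let $0<\varrho\le1$. Outside a set of measure at most $100^nZ\varrho$, the sup-norm ball of radius $\varrho$ about a point lies in $[0,1]^n$, and $c$ is constant on it.*

*Proof.* Use the grid of closed cubes of side $1/m$, where $m=\lfloor1/\varrho\rfloor$. Call a cube or face *mixed* if $c$ is not constant on it. A mixed cube has a mixed face of least dimension $k\ge1$. We count such faces in one $k$-dimensional grid slice of $[0,1]^n$.

If $k=1$, each contains a point where two consecutive components meet, so there are at most $2Z$. If $k\ge2$, then $c$ is constant on each facet of the face, and hence on its whole boundary. Its relative interior then contains an entire component of the other level set, so there are at most $Z$ such faces.

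There are $\binom nk(m+1)^{n-k}$ slices, and a face lies in at most $2^{n-k}$ cubes. So at most $2Z\,5^nm^{n-1}$ cubes are mixed. Remove these, their neighbors, and the cubes touching the boundary of $[0,1]^n$. The removed volume is at most $(2Z\,15^n+2n)/m\le100^nZ\varrho$. All remaining points have the stated property. ∎

Let $b:[0,1]^d\times[0,1)^K\to\{0,1\}$ be Borel, and let $\psi\in C^1([0,1]^d,\mathbb R^K)$. We call the pair *$Z$-regular* if the following two conditions hold.

- **(R1)** For all $a\in\mathbb R^K$ and all $i$, the indicator of $|a\cdot\partial_i\psi(x)|\le1$ is $Z$-simple on every parallelepiped in $[0,1]^d$.
- **(R2)** For every $K\times K$ matrix $P$, the function $(x,y)\mapsto b(x,\{P\psi(x)+y\})$ is $Z$-simple on every parallelepiped on which $\|P\psi(x)+y\|_\infty\le K+2$.

Fix a power of two $J$ and put $\eta=1/40$. Choose $\delta^{-1},B,\Gamma,\Lambda,\ell^{-1}$, in this order, as the least integer powers of two satisfying
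$$\begin{gathered}100^{d+K}Z(K+1)\delta\le\eta,\qquad(2B+1)^Ke^{-B\delta^2}\le\eta,\qquad\Gamma\ge d(KB)^{K+1},\\ \Lambda\ge\frac{\Gamma Z(2B+1)^K}{\delta\eta},\qquad \ell^{-1}\ge\max\Big\{J,\frac{100^dZn_0}\eta\Big\},\end{gathered}\tag{5}$$
where $n_0=d(K+2)(2B+1)^K$. Among these constants only $\ell$ depends on $J$. Put $H_s=\Lambda^s/\ell$ and $\mathcal K=\{k\in\mathbb Z^K:\|k\|_\infty\le B\}$. The $n_0$ *speed tests* at $x$ are
$$|k\cdot\partial_i\psi(x)|\le H_s\qquad(k\in\mathcal K,\ 1\le i\le d,\ 0\le s\le K+1).\tag{6}$$

Let $W_s(x)$ be the real span of those $k$ that pass (6) for all $i$. These $K+2$ subspaces increase with $s$, so there is a least $s=s(x)\le K$ with $W_s(x)=W_{s+1}(x)$. Call this subspace $W(x)$, and let $P_x$ be the orthogonal projection onto it. Then
$$\|P_x\partial_i\psi(x)\|_2\le(KB)^KH_{s(x)}.\tag{7}$$
To see this, form a matrix whose rows are a basis of $W(x)$ chosen among the passing vectors. Its Gram determinant is a positive integer and its norm is at most $KB$. Its least singular value is therefore at least $(KB)^{1-K}$. It maps $\partial_i\psi(x)$ to a vector of length at most $\sqrt KH_{s(x)}$, which gives (7).

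The rational subspace $W(x)^\perp$ projects to a closed subtorus $T(x)\subseteq\mathbb T^K$. Using its Haar probability measure, define
$$\bar b(x)=\int_{T(x)}b\big(x,\{\psi(x)+\tau\}\big)\,d\tau .$$
A closed grid cube of side $\ell$ is *good* if all speed tests have constant answers on it.

**Proposition 3.4.** *Let $(b,\psi)$ be $Z$-regular. The good cubes have total measure at least $1-\eta$. On each good cube, the means of $b(x,\{\psi(x)\})$ and $\bar b(x)$ differ by at most $4\eta$.*

*Proof.* By (R1) and Lemma 3.3, the other cubes have measure at most $n_0100^dZ\ell\le\eta$. We prove the second claim in four steps.

**Step 1: Set up.** On a good cube, $s,W,P,T$ are constant. Divide the cube into *windows* of side $\sigma=1/(\Gamma H_s)$, and each window into *cells* of side $\delta\sigma$. It suffices to treat one window $I$. By (7), $P\psi$ varies by at most $1$ on $I$. Put
$$c(x,y)=b\big(x,\{P\psi(x)+y\}\big),\qquad\tau(x)=\psi(x)-P\psi(x)\in W^\perp .$$
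Then $b(x,\{\psi(x)\})=c(x,\tau(x))$ and $\bar b(x)=\int_Tc(x,\tau)\,d\tau$.

**Step 2: The fast phases equidistribute on each cell.** Let $k\in\mathcal K\setminus W$ and $g=k\cdot\tau$. Since $W=W_{s+1}$, there is an $i$ with $|k\cdot\partial_i\psi|>H_{s+1}$ throughout the cube. By (7), $|k\cdot P\partial_i\psi|\le\Gamma H_s$. Hence $|\partial_ig|\ge H_{s+1}/2$.

On a segment in direction $i$, the derivative $g'$ has constant sign, and
$$\int e(g)\,dx_i=\int_0^{2/H_{s+1}}\Big(\int_{|g'|\le1/u}|g'|\,e(g)\,dx_i\Big)du .$$
By (R1), the inner domain consists of at most $Z$ intervals. Each contributes at most $1/\pi$ in modulus. So for $X$ uniform in a cell,
$$\big|\mathbb E\,e(k\cdot\tau(X))\big|\le\frac Z{H_{s+1}\delta\sigma}=\frac{Z\Gamma}{\Lambda\delta}\le\eta(2B+1)^{-K}.\tag{8}$$

**Step 3: Most points are stable.** Let $U$ be the span of the vectors of Euclidean length at most $\delta$ in the group $W^\perp+\mathbb Z^K$. Call $(x,\tau)\in I\times T$ *stable* if $c(x',\tau+\xi)=c(x,\tau)$ whenever
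$$x'\in I,\qquad\|x'-x\|_\infty\le\delta\sigma,\qquad\xi\in U,\qquad\|\xi\|_2\le\delta .$$
We claim that a uniformly random point of $I\times T$ is stable with probability at least $1-\eta$.

Let $O:\mathbb R^n\to U$ be a linear isometry, where $n=\dim U$. The space $U$ has a basis of group elements of length at most $\delta$. Rounding in this basis gives, for each $v\in\mathbb R^n$, an element $\gamma(v)\in U\cap(W^\perp+\mathbb Z^K)$ within distance $K\delta$ of $Ov$.

Write $I=x_0+\sigma[0,1]^d$, fix $\tau\in T$, and consider
$$(u,v)\mapsto c(x_0+\sigma u,\ \tau+Ov)\qquad\text{on }[0,1]^{d+n}.$$
After a fixed integer vector is subtracted, $P\psi(x)+\tau+Ov$ has sup norm at most $K+2$. So (R2) holds here, and Lemma 3.3 applies with $\varrho=(K+1)\delta$. It shows that $(x_0+\sigma u,\tau+\gamma(v))$ is stable outside a set of $(u,v)$ of measure at most $\eta$. Now average over $\tau$. Translation by $\gamma(v)$ preserves Haar measure on $T$, so the claim follows.

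**Step 4: Couple the two distributions.** Expand
$$\prod_{j=1}^K\cos^{2B}(\pi y_j)=\sum_{k\in\mathcal K}a_ke(k\cdot y).$$
The $a_k$ are nonnegative and sum to $1$, and $a_0\ge(2B+1)^{-K}$. The integral of this function over $T$ is $a=\sum_{k\in\mathcal K\cap W}a_k\ge a_0$. Let $\xi\in T$ be random with density equal to this function divided by $a$. Since $\cos^2(\pi u)\le e^{-u^2}$ for $|u|\le1/2$, (5) shows that $\xi$ has a representative of length at most $\delta$ with probability at least $1-\eta$. Such a representative lies in $U$.

Choose a cell of $I$ uniformly, and then two independent uniform points $X,X^*$ in it, all independently of $\xi$. Put $\tau^*=\tau(X)+\xi$. Given the cell, $\tau^*$ is independent of $X^*$ and has density
$$\frac1a\sum_{k\in\mathcal K}a_k\,e(k\cdot\tau)\,\mathbb E\,e(-k\cdot\tau(X)),\qquad\tau\in T.$$
The terms with $k\in W$ sum to $1$. By (8), the others sum to at most $\eta$ in modulus. So $(X^*,\tau^*)$ has density within $\eta$ of $1$ on $I\times T$.

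It follows that $\mathbb E\,c(X^*,\tau^*)$ is within $\eta$ of the mean of $\bar b$ on $I$. Also, with probability at least $1-3\eta$, the point $(X^*,\tau^*)$ is stable and $\xi$ has a representative of length at most $\delta$. In that event $c(X,\tau(X))=c(X^*,\tau^*)$. This proves the proposition. ∎

The slow phases vary moderately, but their values may still be huge. We call $o_1,\dots,o_m\in\mathbb R^K$ *$H$-offsets* for $\psi$ if, for each $x$ in a good cube, there is a $\nu$ with $\|P_x(\psi(x)-o_\nu)\|_\infty\le H$.

Consider a family of pairs $(b_\theta,\psi_\theta)$, with additional parameters $o_\nu,o'_\nu\in\mathbb R^K$ for $1\le\nu\le m$. Its *tests* are:

- **(T1)** $|k\cdot\partial_i\psi_\theta(x)|\le u$;
- **(T2)** $\|P(\psi_\theta(x)-o_\nu)\|_\infty\le u$;
- **(T3)** the vector $y=o'_\nu+P(\psi_\theta(x)-o_\nu)+z$ lies in $[0,1)^K$, and $b_\theta(x,y)=1$.

A *query* specifies the type of test and the values of $x,k,i,u,P,\nu,z$. Each choice of parameters defines a Boolean function of the query. Let $D$ be the VC-dimension of this class of functions.

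**Proposition 3.5.** *Suppose that every pair in the family is $Z$-regular and has $m$ $H$-offsets. Suppose also that each $J$-coloring agrees with some $b_\theta(x,\{\psi_\theta(x)\})$ outside a set of measure at most $1/8$. Then*
$$J^d\le18D\ln(q+1)+25,\qquad q=J^d\Big(n_0+2m(2B+1)^{K^2}(2H+5)^K\Big).\tag{9}$$

*Proof.* At most $(2B+1)^{K^2}$ subspaces $W$ are spanned by subsets of $\mathcal K$. For each, fix an integer $K\times K$ matrix $A_W$ whose columns span $W^\perp$. If $\omega$ is uniform in $[0,1)^K$, then $A_W\omega$ is Haar distributed on the corresponding subtorus.

Given $\theta$ and its offsets, define $\tilde b_\theta(x,\omega)$ as follows. Take the first $\nu$ with $\|P_x(\psi_\theta(x)-o_\nu)\|_\infty\le H$, and set
$$y=\{o_\nu\}+P_x(\psi_\theta(x)-o_\nu)+\{A_{W(x)}\omega\},\qquad\tilde b_\theta(x,\omega)=b_\theta(x,\{y\}).$$
If there is no such $\nu$, set $\tilde b_\theta=0$. Modulo $\mathbb Z^K$, the vector $y-\psi_\theta(x)$ is Haar distributed on $T(x)$. Hence $\mathbb E_\omega\tilde b_\theta(x,\omega)=\bar b_\theta(x)$ on good cubes.

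A $J$-coloring $\chi$ is constant on each good cube. By Proposition 3.4, its matching $\theta$ satisfies
$$\Pr_{x,\omega}\big[\tilde b_\theta(x,\omega)\ne\chi(x)\big]\le\tfrac18+4\eta+\eta=\tfrac14 .$$
Put $M=J^d$. Sample $x_j$ uniformly in the $j$-th cube of side $1/J$, and sample $\omega_j$ uniformly. By Markov's inequality, the vector $(\tilde b_\theta(x_j,\omega_j))_{j\le M}$ is within Hamming distance $M/3$ of $\chi$ with probability at least $1/4$. So some sample works for at least a quarter of all colorings. Fix it. By Hoeffding's inequality, a Hamming ball of radius $M/3$ has at most $2^Me^{-M/18}$ elements. Therefore at least $e^{M/18}/4$ different vectors occur.

On the other hand, with $o'_\nu=\{o_\nu\}$, each vector is determined by the answers to the following fixed list of at most $q$ queries:

- the speed tests at all $x_j$, which determine $W(x_j)$;
- (T2) with $u=H$, for all $x_j$, all $\nu$ and the projections onto all $W$, which determine the chosen $\nu$;
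- (T3) for the same $x_j,\nu,W$, with $z=\{A_W\omega_j\}-n$ for all $n\in\mathbb Z^K$ with $\|n\|_\infty\le H+2$. These determine $\tilde b_\theta(x_j,\omega_j)$, because one such $n$ equals $\lfloor y\rfloor$.

By Sauer's lemma there are at most $(q+1)^D$ lists of answers. Comparing the two counts gives (9). ∎

For exponential maps, one offset suffices.

**Lemma 3.6.** *Let $\mathcal G$ be as in Section 3.2, let $0<\ell\le1$, and put $\kappa=\lceil2(n+2)/\ell\rceil$. There is a linear functional $o$ on $\mathcal G$ with the following property. If $Q\subseteq[0,1]^d$ is an axis-parallel cube of side $\ell$, and all partial derivatives of $g\in\mathcal G$ are bounded by $1$ on $Q$, then*
$$|g(x)-o(g)|\le2de^d(3\kappa)^{3n+4}\qquad(x\in Q).$$

*Proof.* For each $i$ with $\|v_i\|_\infty>1$, choose a coordinate vector $\mathbf e$ with $|v_i\cdot\mathbf e|>1$. Put $\mu=\exp(v_i\cdot\mathbf e/\kappa)$ and
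$$S_ig(x)=\frac{g(x+\mathbf e/\kappa)-\mu g(x)}{1-\mu}.$$
This operator fixes constants, preserves affine functions, multiplies each exponential by a scalar, and annihilates $e^{v_i\cdot x}$. The moduli of its two coefficients sum to $(1+\mu)/|1-\mu|\le3\kappa$. Let $S$ be the product of these operators, and define $o(g)=(Sg)(0)$.

Write $Q=x_0+[0,\ell]^d$. Since $o$ fixes constants, we may assume $g(x_0)=0$, so $|g|\le d$ on $Q$. On the cube $Q'=x_0+[0,\ell/2]^d$ we then have $|Sg|\le A$, where $A=d(3\kappa)^n$.

Let $x^+=x_0+(\ell/2)(1,\dots,1)$ and $G_j=(Sg)((1-j/\kappa)x^+)$. Then $G_\kappa=o(g)$. For $j<n+2$ the evaluation point lies in $Q'$, so $|G_j|\le A$. Only exponentials with $\|v_i\|_\infty\le1$ survive in $Sg$. Hence $(G_j)$ satisfies a linear recurrence of order $n'\le n+2$ whose roots $\lambda_i$ lie in $(0,\lambda]$, where $\lambda=e^{d/\kappa}$. The affine part accounts for a double root $1$.

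The series $\sum_jG_jz^j$ is thus a fraction with denominator $\prod_i(1-\lambda_iz)$. Its numerator is the truncation of $\prod_i(1-\lambda_iz)\sum_{j<n'}G_jz^j$ to degree below $n'$. Its coefficients are therefore bounded in modulus by those of $A(1-\lambda z)^{-2n'-1}$. This gives $|o(g)|\le Ae^d(\kappa+1)^{2n+4}$, and the lemma follows. ∎

*Proof of Theorem 3.1.* Include the coefficients and exponents of $\psi$ in $\theta$. After a parallelepiped is parametrized by a unit cube, the functions in (R1) and (R2) are programs of length $t^{O(1)}$. By Fact B, all pairs are $Z$-regular with $\log Z\le t^{O(1)}$.

Apply Lemma 3.6 to the coordinates of $P\psi$ on each good cube. By (7) and linearity, the single vector $(o(\psi_1),\dots,o(\psi_K))$ is an $H$-offset, with
$$H=2de^d(3\kappa)^{3t+4}\,\Gamma H_K,\qquad\kappa=\lceil2(t+2)/\ell\rceil .$$
With $m=1$, the tests form a program of length $t^{O(1)}$. So $D\le t^{O(1)}$ by Fact A.

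By (5), the logarithms of $\delta^{-1},B,\Gamma,\Lambda,n_0$ are at most $t^{O(1)}$. The logarithms of $\ell^{-1},H,q$ are at most $t^{O(1)}(1+\log_2J)$. If every $J$-coloring were matched outside measure $1/8$, then (9) would give
$$J^d\le t^{C_1}(1+\log_2J)$$
with an absolute constant $C_1$.

Let $J$ be the least power of two with $J^d\ge t^{C_0}$. Then $J\le2t^{C_0/d}$, and the right side is at most $(2+C_0)t^{C_1+1}$. For a large enough absolute $C_0$, this is smaller than $t^{C_0}$ for all $t\ge2$. So some coloring is not matched. ∎

## 4 Approximation with general tame activation functions

The exponential entered Section 3.3 only through Facts A and B and Lemma 3.6. For a qualitative result, these can be replaced by three standard properties of families definable in an o-minimal expansion of the real field (van den Dries, 1998, Chapters 3, 5 and 7).

- **(O1)** The sets in a definable family are Borel and have a uniformly bounded number of connected components.
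- **(O2)** A definable family of sets has finite VC-dimension.
- **(O3)** In a definable family of univariate functions, each member is $C^1$ outside a uniformly bounded number of points.

*Proof of Theorem 1.2.* The target will depend only on $x_1$, so by Fubini's theorem we may assume $d=1$. There are four steps.

**Step 1: Reduce to one periodic layer.** Replace each piecewise linear neuron by a bounded number of step and ReLU neurons in parallel, and apply Proposition 3.2. By hypothesis, no curved neuron listed in $h$ has a floor ancestor. So $h$ is definable jointly in $x$ and the weights. There are finitely many graphs, so (3) holds for one definable family $(b_\theta,\psi_\theta)$.

**Step 2: Make the phases smooth.** By (O3), each $\psi_\theta$ is $C^1$ outside fewer than $m_0$ points, with $m_0$ independent of $\theta$. Divide $[0,1]$ into $2m_0$ equal closed intervals. At least one contains none of these points, and we rescale it to $[0,1]$. The rescaled pairs have $C^1$ phases and still lie in one definable family. Derivatives are definable, and so are fractional parts of bounded numbers. By (O1), all rescaled pairs are $Z$-regular for one $Z$.

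**Step 3: Choose offsets.** Let $J$ be a power of two. By (R1), the speed tests divide $[0,1]$ into at most $m=n_0Z$ intervals, possibly single points, on which all answers are constant. The number $m$ does not depend on $J$. Let $o_\nu$ be the value of $\psi$ at a point of the $\nu$-th interval. On that interval $P_x$ is constant, so (7) shows that the $o_\nu$ are $H$-offsets with $H=\Gamma H_K=O(J)$.

**Step 4: Count.** The tests (T1)–(T3) form a definable family that does not depend on $J$. By (O2), $D$ is a finite constant. Also $\ln(q+1)=O(\log J)$. Hence (9) fails for large $J$. By Proposition 3.5, some $J$-coloring differs from every rescaled function (3) on a set of measure greater than $1/8$.

Let $f_0$ be the function (4) for this coloring, with $\alpha=1$. It vanishes at $0$ and $1$, so $f(x)=f_0(\{2m_0x_1\})$ is Lipschitz. On the interval chosen in Step 2, the estimate following (4) gives
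$$\|f-\phi\|_{L^1}\ge\frac1{2m_0}\cdot\frac1{32}\cdot\frac1{32J}>0 .$$
This bound does not depend on $\phi$. ∎

## 5 Conclusion

The three stages of the FLES construction cannot be shortened or reordered. At any depth, a FLES network avoids the curse of dimensionality only if some exponential neuron lies after a hidden neuron and before a floor. Arbitrary accuracy at fixed size requires a floor on both sides, and this remains true when the exponential is replaced by any tame activation. The proofs bound the information in local averages, which can be small even when the network fits all finite data. The best exponents, and the rate of two exponential layers followed by a floor, remain to be determined.
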